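\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{SplitColl: Computing the Optimal AllReduce Throughput of\\
Symmetric Switched Networks in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When links have equal capacity in both directions, switches only forward,
and the scheduler chooses the routes, bandwidth-bound AllReduce is a
fractional packing of routed spanning trees. For $n$ ranks and $m$ links,
the DualColl algorithm of Ballan and Cohen approximates this packing in
$\Ot(nm^2/\epsilon^2)$ time. Yang has since computed its exact value in
$nm^{1+o(1)}$ time.

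We present SplitColl, a randomized algorithm for this model. For integer
capacities of size at most $U$, it computes the exact optimal throughput
with high probability in expected time $m\operatorname{polylog}(mU)$,
using Wice's near-linear minimum-cost flow algorithm. It samples a tree
from a $(1-\epsilon)$-optimal packing in expected time
$m\operatorname{polylog}(mU/\epsilon)$. For fixed $\epsilon$, it also
constructs an entire such packing, in implicit form, in almost-linear
time. The main new step removes all switches from the network while
preserving the cuts that matter near a given spanning tree.
\end{abstract}

\section{Introduction}

Accelerators that train one model must repeatedly sum their gradients.
This operation is AllReduce, and on large arrays its duration is set by
link bandwidth. A standard way to use that bandwidth is to divide the
array among many spanning trees of the participating ranks. Each tree
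reduces its share to a root and broadcasts the result. The edges of these
trees are logical: each is carried by a route that may pass through many
switches.

Ballan and Cohen~\cite{dualcoll} showed that such trees suffice on
symmetric full-duplex networks. Their algorithm, DualColl, finds a packing
within a factor $(1-\epsilon)^2$ of the optimum in $\Ot(nm^2/\epsilon^2)$
time, for $n$ ranks and $m$ links. Yang~\cite{yang} then gave a partition
formula for the optimum. For polynomially bounded capacities, he computes
its value in $nm^{1+o(1)}$ time and an optimal schedule in $m^{3+o(1)}$
arithmetic operations. To our knowledge, these are the best previous bounds
for general switched networks.

Without switches, the optimum is the strength of the graph, which was
recently computed in almost-linear time~\cite{cs}. Related progress on cuts
and tree packing~\cite{flsw,fswz} uses a random guide tree that is
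repeatedly mixed with the solution of a single flow problem. Switches
obstruct this method. The logical edges are no longer given, and choosing
them means deciding which incoming traffic at each switch continues on
which outgoing link. That is a multicommodity problem.

SplitColl solves this problem, relative to the current guide tree, by
single-commodity flow computations of total size $\Ot(m)$. The
contributions are the following, all for symmetric integer capacities,
forwarding-only switches, and scheduler-chosen routes.

\begin{itemize}[leftmargin=*]
\item We compute the \emph{exact} optimal throughput, with high
probability, in $\Ot(m)$ expected time. This removes the factor $n$ from
Yang's bound and is optimal up to polylogarithmic factors.

\item We sample a routed tree from a $(1-\epsilon)$-optimal packing in
$\Ot(m)$ expected time. The dependence on $1/\epsilon$ is polylogarithmic.

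\item We construct a feasible $(1-\epsilon)$-optimal packing, in implicit
form, in almost-linear time for fixed $\epsilon$. DualColl needs
$\Ot(nm^2)$ time in this case.

\item We give a near-linear algorithm that splits off a set of switches,
to high accuracy, while preserving any constant number of flow
requirements. It applies whenever every partial splitting that preserves
the requirements can be completed.
\end{itemize}

Section~\ref{sec:model} gives the model and the main theorem.
Section~\ref{sec:split} develops the splitting algorithm, and
Section~\ref{sec:elim} uses it to eliminate switches along a guide tree.
Section~\ref{sec:alg} assembles SplitColl and proves its guarantees.
Related work is in Section~\ref{sec:related}, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Model and Algorithmic Foundation}
\label{sec:model}

\subsection{Physical Network Model}

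The network is a connected undirected multigraph $G=(V,E)$ with $m$ links.
Link $e$ has integer capacity $C_e\in[1,U]$ in each direction. The ranks
form a set $R\subseteq V$ of size $n\ge2$. All other nodes are switches,
which forward data but neither copy nor combine it.

A \emph{routed tree} $T$ is a spanning tree on $R$ together with a walk in
$G$ for each of its edges. Reduction uses the walk in one direction, and
broadcast uses it in the other. Let $A_{e,T}$ count the traversals of link
$e$ by these walks, and let $A_T=(A_{e,T})_{e\in E}$.

\subsection{Tree-Packing Formulation}

The optimal throughput is
\begin{equation}
\OPT=\max\Bigl\{\sum_T\lambda_T\ :\ \sum_T\lambda_TA_T\le C,\ \lambda\ge0\Bigr\}.
\label{eq:lp}
\end{equation}
This is the optimum studied in~\cite{dualcoll}. Allowing walks changes
nothing, because shortening a walk to a path only lowers loads. Allowing
different routes for the two phases also changes nothing. As
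in~\cite{dualcoll}, such a tree can be replaced by two half-rate trees,
one using each set of routes, which averages the loads on the two
directions of every link.

Throughout, $\Ot$ hides factors polynomial in $\log(mU/\epsilon)$, with
$\epsilon$ omitted when there is no accuracy parameter. High probability
means $1-m^{-c}$ for any desired constant $c$.

\begin{theorem}[SplitColl guarantee]
\label{thm:main}
In the model above, for any $0<\epsilon<1$, randomized algorithms achieve
the following.
\begin{enumerate}[label=(\alph*)]
\item $\OPT$ is computed exactly, with high probability, in expected time
$\Ot(m)$.
\item Given $\OPT$, a routed tree is sampled in expected time $\Ot(m)$
from a distribution $\mathcal D$ such that the rates
$\lambda_T=(1-\epsilon)\,\OPT\cdot\mathcal D(T)$ are feasible
in~\eqref{eq:lp}.
\item A feasible packing of throughput at least $(1-\epsilon)\OPT$ is
constructed in implicit form, with high probability, in expected time
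\[
\Ot\Bigl((m/\epsilon^2)^{1+o(1)}+\min\{m/\epsilon^4,\ n^2/\epsilon^2\}\Bigr).
\]
\end{enumerate}
\end{theorem}

The output in (c) has two parts: a list of weighted routes between ranks
that together obey all link capacities, and an implicit packing of spanning
trees, in the sense of~\cite{cq}, in the graph formed by those routes. In
(b) and (c), routes are stored in the compressed form described in
Section~\ref{sec:tools}.

\subsection{Cuts and Logical Graphs}

Graphs are loopless multigraphs with nonnegative rational weights, and
$|F|$ counts the nodes and edges of $F$. We write $d_F(X)$ for the weight
of the edges leaving a node set $X$, and $F[X]$ for the weight of the edges
inside it. In particular $d_F(v)$ is the weighted degree. For a vector
$\beta$ on nodes, $\beta(S)=\sum_{v\in S}\beta(v)$.

If $F$ has terminal set $Q$, define for $S\subseteq Q$
\[
f_F(S)=\min\{d_F(X):X\cap Q=S\}.
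\]
A minimizer is a \emph{minimum cut for $S$}. By submodularity there is a
unique inclusion-minimal one, the \emph{least cut} for $S$. It lies inside
every minimum cut for a superset of $S$. Taking complements, it is disjoint
from every minimum cut for a set disjoint from $S$.

A \emph{logical graph} is a weighted graph on the terminals. It is
\emph{routed} if each edge comes with a walk, and its \emph{load} is then
the weighted sum of these walks. A \emph{multiflow} in $F$ is a routed
logical graph whose load obeys the weights of $F$. We identify a tree with
its unit-weight graph. For a partition $\Pi$ of $R$ and a logical graph
$x$, let $x(\Pi)=\frac12\sum_{S\in\Pi}d_x(S)$. We call $x$ \emph{strong}
if $x(\Pi)\ge|\Pi|-1$ for every $\Pi$.

\subsection{Results Used}
\label{sec:tools}

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Flows.} A minimum-cost flow problem of size $\mu$, with
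integer data of magnitude at most $W$, is solved integrally or shown
infeasible in expected time
$\mu\operatorname{polylog}(\mu W)$~\cite[Theorem~2.1]{wice}.
Using~\cite{brand} instead multiplies all our bounds by $m^{o(1)}$.

\item \emph{Locking.} For any two laminar families of terminal sets, some
multiflow $H$ in $F$ has $d_H(S)=f_F(S)$ for every member $S$ of either
family. This is a case of the Karzanov--Lomonosov
theorem~\cite{kl,fks}, which covers every family without three pairwise
crossing sets.

\item \emph{Trees.} A unit-weight graph $Y$ has $k$ edge-disjoint spanning
trees if and only if $Y(\Pi)\ge k(|\Pi|-1)$ for all $\Pi$ (Tutte and
Nash-Williams; see~\cite{schrijver}). Hence a graph is strong if and only
if it dominates a convex combination of spanning trees. For spanning trees
$T,T^*$ there is a bijection $b\mapsto e_b$ from $T$ to $T^*$ such that $b$
lies on the $T$-path between the ends of $e_b$~\cite{brualdi}.

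\item \emph{Rounding.} A flow with integral demands can be rounded in
near-linear time to a random integral flow with the same demands and the
same expectation~\cite{kp}. If at least two arcs of a digraph leave every
nonempty set avoiding $r$, then two arc-disjoint spanning in-arborescences
rooted at $r$ exist and can be found in near-linear
time~\cite{schrijver,tarjan}.

\item \emph{Partition formula.} $\OPT$ is the minimum of
$\sum_{S\in\Pi}f_G(S)/(2(|\Pi|-1))$ over partitions of $R$ into at least
two parts~\cite[Theorem~4.2]{yang}. We use only that $\OPT$ is a fraction
with denominator at most $2n$.
\end{enumerate}

\paragraph{Storing walks.}
Walks are kept in a directed acyclic graph (DAG). Each DAG node is a single
edge or the concatenation of two earlier nodes, either of which may be
reversed. One pass over the DAG pushes weights from stored walks down to
edges. A stored walk can be listed in time linear in its length, or
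shortened to a path by searching the edges it uses. Dynamic
trees~\cite{st} decompose a directed flow of size $\mu$, in $\Ot(\mu)$
time, into cycles and $O(\mu)$ paths from nodes of net supply to nodes of
net demand. With concatenation as their path aggregate, they store these
paths in a DAG of size $\Ot(\mu)$.

\paragraph{Arcs along tree paths.}
Two of our flow networks join a node, by infinite-capacity arcs, to every
edge on a given path of a rooted tree. We use the usual compression. There
is one auxiliary node for each upward path of length $2^j$, joined to its
two halves, and every tree path is a union of at most four of these. Thus
$\mu$ tree paths need $O(\mu+n\log n)$ arcs.

\section{Splitting Off Switches}
\label{sec:split}

This section proves two lemmas. The first shows that certain cut
requirements can be met by one multiflow. The second turns such an
existence statement into a fast algorithm.

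\paragraph{Shortcuts.}
Let $M$ be a set of nonterminals of $F$. An \emph{$M$-shortcut} of $F$ is a
graph $F'$ on the same nodes whose edges are routed along walks of $F$ with
all inner nodes in $M$. Its load must obey the weights of $F$, and must use
fully every edge with no end in $M$. Thus $d_{F'}\le d_F$, and a shortcut
of a shortcut is a shortcut. The \emph{volume} of $F'$ is
$\vol(F')=\sum_{s\in M}d_{F'}(s)$. Volume zero means that $M$ has been
split off completely.

\paragraph{Tests.}
A \emph{test} is a condition of the form
\[
f(S)\ge\beta_0+\beta(S)\qquad\text{for all terminal sets $S$ with }
S^-\subseteq S\subseteq S^+ .
\]
It is a single flow requirement. Join a source to $S^-$, and the terminals
outside $S^+$ to a sink, by infinite arcs. Give each remaining terminal $v$
a source arc of capacity $\beta(v)$ if this is positive, and otherwise a
sink arc of capacity $-\beta(v)$. The cheapest cut with $S$ on the source
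side has capacity $f(S)-\beta(S)$ plus a constant. So a graph passes the
test exactly when this network carries a prescribed amount of flow.

The part of such a flow inside the graph is a \emph{witness}. Witnesses
form a convex set. Whether a flow that obeys the weights is a witness
depends only on its net inflows at the nodes. An \emph{arc} $a$ is an edge
with a direction; its reverse is $\bar a$ and its weight is $c(a)$. We write
a flow as an \emph{orientation} $o\ge0$ with $o(a)+o(\bar a)=c(a)$, the net
flow along $a$ being $o(a)-o(\bar a)$.

\begin{lemma}[Locking with a supermodular requirement]
\label{lem:exist}
Let $P$ be a set of terminals of $F$, and let $p\le f_F$ be a rational
function on the nonempty subsets of $P$ such that
\[
p(S)+p(S')\le p(S\cap S')+p(S\cup S')\qquad\text{whenever }S\cap S'\ne\emptyset .
\]
For any laminar family $\mathcal L$ of terminal sets, some multiflow $H$ in
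$F$ has $d_H\ge p$ and $d_H(L)=f_F(L)$ for all $L\in\mathcal L$.
\end{lemma}

\begin{proof}
The multiflows along simple paths that satisfy the equalities form a
nonempty polytope. Suppose none has $d_H\ge p$. By Farkas' lemma there is a
multiset $\mathcal S$ of nonempty subsets of $P$ with
$\sum_{S\in\mathcal S}(d_H(S)-p(S))<0$ throughout the polytope.

If two members intersect and neither contains the other, replace them by
their intersection and union. This does not increase the sum for any $H$,
and it increases $\sum_{S\in\mathcal S}|S|^2$. So we may assume that
$\mathcal S$ is laminar. By (F2), some $H$ in the polytope has
$d_H=f_F\ge p$ on $\mathcal S$, a contradiction.
\end{proof}

\begin{lemma}[Simultaneous splitting]
\label{lem:split}
Suppose that $F$ passes $k=O(1)$ tests. Suppose also that every
$M$-shortcut of $F$ that passes them has an $M$-shortcut of volume zero
that passes them. For $0<\eta<1/2$, one can find an $M$-shortcut of size
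$O(|F|)$ and volume at most $\eta\vol(F)$ that passes the tests, in
expected time $\Ot(|F|)\operatorname{polylog}(1/\eta)$.
\end{lemma}

The idea is to give each piece of capacity a type that records its
direction in all $k$ witnesses. Two pieces that enter a switch with
opposite types can be joined without disturbing any witness. We choose the
witnesses so that a constant fraction of the volume can be joined.

\begin{proof}
Let $F'$ be the current shortcut, initially $F$. A \emph{type} is a vector
$\sigma\in\{+1,-1\}^k$. A \emph{labeling} of $F'$ assigns masses
$y(a,\sigma)\ge0$ with
\[
y(\bar a,-\sigma)=y(a,\sigma),\qquad \sum_\sigma y(a,\sigma)=c(a).
\]
Its $i$th \emph{marginal} is the orientation
$o_i(a)=\sum_{\sigma:\sigma_i=+1}y(a,\sigma)$. The labeling is \emph{valid}
if $o_i$ is a witness for test $i$, for each $i$. Any $k$ orientations are
the marginals of some labeling. Indeed, fix one direction $a$ of each edge,
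view its weight as the interval $[0,c(a)]$, and set $\sigma_i=+1$ exactly
on $[0,o_i(a)]$. Call this the \emph{interval rule}.

For $s\in M$, let $y(s,\sigma)$ be the mass of type $\sigma$ on the arcs
entering $s$. Define the imbalance
\begin{equation}
\Delta(y)=\frac12\sum_{s\in M,\,\sigma}|y(s,\sigma)-y(s,-\sigma)|
=\vol(F')-\sum_{s\in M,\,\sigma}\min\{y(s,\sigma),y(s,-\sigma)\}.
\label{eq:imb}
\end{equation}

\emph{Step 1: a valid labeling yields a shortcut of volume $\Delta(y)$.}
For each $\sigma$ with $\sigma_1=+1$, regard $y(\cdot,\sigma)$ as a
directed flow, one commodity. These commodities together use exactly the
weights of $F'$. Commodity $\sigma$ has net inflow
$y(s,\sigma)-y(s,-\sigma)$ at $s\in M$. The sum of the commodities with
signs $\sigma_i$ has the same net flow as $o_i$.

Push each commodity along the stored walks into $F$. On the edges with an
end in $M$, decompose it into cycles and paths, treating each node outside
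$M$ as a separate source and sink. Discard cycles and closed paths, and
make each remaining path an edge. Together with the edges of $F$ that have
no end in $M$, this is an $M$-shortcut of $F$. It has size $O(2^k|F|)$ and
volume $\Delta(y)$. It carries all commodities at once with unchanged net
inflows, so their signed sums are witnesses in it.

\emph{Step 2: choosing the witnesses.}
Put $\theta=1/(16k)$. Let $\mathcal A$ be the set of arcs of $F'$ with an
end in $M$, so that $c(\mathcal A)\le2\vol(F')$. For each $i$, choose a
witness $o_i$ that maximizes
\[
\sum_{a\in\mathcal A}\min\{o_i(a),\theta c(a)\}.
\]
This is a minimum-cost flow problem: on these edges, charge one unit for
each unit of net flow beyond $(1-2\theta)c(a)$ in either direction. Call
$a\in\mathcal A$ \emph{$i$-poor} if $o_i(a)<\theta c(a)$.

Let $o^*$ be any witness for test $i$, and differentiate the objective at
$o_i$ in the direction $o^*-o_i$. An $i$-poor arc contributes at least
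$o^*(a)-\theta c(a)$, and every other arc contributes at least
$-\theta c(a)$. The derivative is at most zero, so
\begin{equation}
\sum_{a\text{ $i$-poor}}o^*(a)\le\theta c(\mathcal A)\le2\theta\vol(F').
\label{eq:poor}
\end{equation}

\emph{Step 3: choosing the labeling.}
Write $\sigma_ia$ for $a$ if $\sigma_i=+1$ and for $\bar a$ otherwise. A
pair $(a,\sigma)$ with $a\in\mathcal A$ is \emph{good} if there is no $i$
for which $\sigma_ia$ is $i$-poor. This property is unchanged on passing to
$(\bar a,-\sigma)$. Put $\rho=\theta2^{-k}$ and give every good pair mass
$\rho c(a)$. In marginal $i$, this uses nothing on an $i$-poor arc and at
most $\theta c(a)\le o_i(a)$ on any other arc of $\mathcal A$. Apply the
interval rule to the remaining weight and the remaining marginals. The
result is a valid labeling $y$.

\emph{Step 4: progress.}
By hypothesis, $F'$ has a shortcut of volume zero that passes the tests. It
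is used only in the analysis. Take a valid labeling of it and push the
labeling along its walks into $F'$. Divide any unused weight equally
between two opposite types. This gives a valid labeling $y^*$ of $F'$. Every
walk that enters a node of $M$ also leaves it, so $\Delta(y^*)=0$.

Apply~\eqref{eq:poor} to the marginals of $y^*$. For each $i$, the pairs
$(a,\sigma)$ with $\sigma_ia$ being $i$-poor have $y^*$-mass at most
$4\theta\vol(F')$. So the pairs on $\mathcal A$ that are not good have mass
at most $\vol(F')/4$. Let $y^\circ$ be $y^*$ restricted to good pairs.
Removing one unit of mass lowers the last sum in~\eqref{eq:imb} by at most
two, and therefore
\[
\sum_{s\in M,\,\sigma}\min\{y^\circ(s,\sigma),y^\circ(s,-\sigma)\}\ge\vol(F')/2 .
\]
Since $y^*(a,\sigma)\le c(a)$, we have $y\ge\rho y^\circ$. Hence
$\Delta(y)\le(1-\rho/2)\vol(F')$.

Thus $O(\log(1/\eta))$ rounds suffice. Step~1 always decomposes in the
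original graph $F$, so the size stays $O(|F|)$. Each round uses $k$
minimum-cost flows and $2^{k-1}$ path decompositions, and it multiplies the
common denominator of all weights by a fixed constant.
\end{proof}

\section{Tree-Guided Switch Elimination}
\label{sec:elim}

Fix a spanning tree $T$ on $R$. For nonempty $S\subseteq R$, let
$\kappa(S)$ be the number of components of the forest that $T$ induces on
$S$. A convex combination of spanning trees puts weight at most $|S|-1$
inside $S$. We now eliminate all nonterminals so that this bound is
exceeded only by $O(\log n)\,(\kappa(S)-1)$.

\begin{theorem}[Switch elimination]
\label{thm:elim}
There is an integer $K=\Theta(\log n)$, depending only on $n$, with the
following property. Let $F_0$ be a graph with terminal set $R$ such that
\begin{equation}
f_{F_0}(S)\ge\sum_{v\in S}d_{F_0}(v)-2(|S|-1)
\qquad\text{for all nonempty }S\subseteq R.
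\label{eq:sparse}
\end{equation}
For $0<\xi<1/2$, one can find in expected time
$\Ot(|F_0|)\operatorname{polylog}(1/\xi)$ a multiflow $H$ in $F_0$ of total
weight at least $\frac12(\sum_{v\in R}d_{F_0}(v)-\xi)$ such that
\begin{equation}
H[S]\le|S|-1+K(\kappa(S)-1)\qquad\text{for all nonempty }S\subseteq R.
\label{eq:goal}
\end{equation}
\end{theorem}

The proof is a recursion on $T$. Each step splits off the nonterminals
lying between two halves of the tree (Lemma~\ref{lem:middle}), forms two
smaller instances (Lemma~\ref{lem:children}), and joins their solutions
(Lemma~\ref{lem:glue}).

\paragraph{Setting.}
An \emph{instance} $(J,B,F)$ consists of a subtree $J$ of $T$, a boundary
set $B\subseteq V(J)$, and a graph $F$ with terminals $V(J)\cup\{\bot\}$.
The extra terminal $\bot$ stands for traffic that is accounted for
elsewhere. The nodes of $B\cup\{\bot\}$ are the \emph{ports}. Let $W$ be the
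set of all other nodes of $F$, let $I=V(J)\setminus B$, and let
$w(v)=d_F(v)-2$ for $v\in V(J)$. We require:
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item $f_F(S)\ge w(S)+2$ for every nonempty $S\subseteq V(J)$;
\item $W$ is a minimum cut for $I$.
\end{enumerate}
The first instance is $(T,\emptyset,F_0)$ with $\bot$ isolated. There (P1)
is~\eqref{eq:sparse} and (P2) is trivial.

A \emph{solution} $H_J$ is a shortcut of $F$, with respect to the set of
all nonterminals, such that:
\begin{enumerate}[label=(O\arabic*),leftmargin=*]
\item every terminal has the same degree as in $F$;
\item every edge between two ports is routed along a single edge of $F$.
\end{enumerate}
If $I=\emptyset$, then $d_F(W)=0$ by (P2), and the edges between ports form
a solution of volume zero.

\paragraph{Dividing the tree.}
Otherwise choose a node $q$ of $J$ and group the components of $J-q$ into
two sets of nodes $R_1,R_2$, possibly empty. For any nonempty
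$Y\subseteq V(J)$, a weighted centroid gives such a choice with
$|R_i\cap Y|\le\frac23|Y|$. We take $Y=I$ at even depth and $Y=B$ at odd
depth. Child $i$ will have the subtree $J_i$ on $R_i\cup\{q\}$ and the
boundary $B_i=(B\cap R_i)\cup\{q\}$.

By induction, $|B|\le3$ at even depth and $|B|\le4$ at odd depth. The set
$I$ shrinks by a factor $2/3$ every two levels. So there are at most
$\ell=\Theta(\log n)$ levels, each with $O(n)$ instances.

Let $I_i=R_i\setminus B$, and let $X_i$ be the least cut for $I_i$ in $F$.
The sets $X_1,X_2$ are disjoint subsets of $W$. Let $M$ be the set of
nonterminals outside $X_1\cup X_2$. We split off $M$ subject to the
following tests, in which $w$ is fixed by $F$:
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item $f(S)\ge w(S)+2[q\in S]$ for all $S\subseteq V(J)$;
\item for each $i$ and each $u\in B\cap R_i$: $f(S)\ge w(S)+2$ whenever
$u\in S\subseteq R_i$;
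\item for each $L\in\{I_1,I_2,I\}$: $f(L)\ge f_F(L)$.
\end{enumerate}
Here $[\cdot]$ is an indicator. There are at most eight tests, and $F$
passes them by (P1).

\begin{lemma}[The middle can be split off]
\label{lem:middle}
Let $F'$ be any $M$-shortcut of $F$ that passes these tests.
\begin{enumerate}[label=(\roman*)]
\item The sets $X_1,X_2,W$ remain minimum cuts in $F'$. Every edge of $F$
crossing one of them is fully used, and no walk crosses the same one twice.
\item Every terminal keeps its degree.
\item $f_{F'}(S)\ge w(S)+2$ for every nonempty $S\subseteq R_i$.
\item $F'$ has an $M$-shortcut of volume zero that passes the tests.
\end{enumerate}
\end{lemma}

\begin{proof}
For $(L,X)\in\{(I_1,X_1),(I_2,X_2),(I,W)\}$, test (T3) gives
\[
f_F(L)\le f_{F'}(L)\le d_{F'}(X)\le d_F(X)=f_F(L).
\]
Equality throughout is (i). No node of $X_i$ is an inner node of a walk,
so (i) also gives $d_{F'}(Y)=d_F(Y)$ for all $Y\subseteq X_i$.

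This proves (ii) for the terminals in $I_1\cup I_2$. An edge at a port
either joins two ports or crosses $W$, so it is fully used. For $q$, apply
(T1) to $S=\{q\}$.

If $S$ meets $B$, then (iii) is (T2). Otherwise $S\subseteq I_i$, and the
least cut $Y$ for $S$ in $F'$ lies inside $X_i$. Then
$f_{F'}(S)=d_F(Y)\ge w(S)+2$ by (P1).

For (iv), let $S\subseteq V(J)$ be nonempty. Put $\chi(S)=1$ if $q\in S$,
or $S\subseteq R_1$, or $S\subseteq R_2$, and put $\chi(S)=0$ otherwise. We
claim that intersecting sets satisfy
\[
\chi(S)+\chi(S')\le\chi(S\cap S')+\chi(S\cup S').
\]
If $q\in S$, the union has value $1$ and $\chi(S\cap S')\ge\chi(S')$; the
case $q\in S'$ is symmetric. Suppose neither set contains $q$. If one has
value $1$, so does the intersection. If both do, they lie in the same
$R_i$, and so does their union. This proves the claim.

Let $p=w+2\chi$. By (T1) and (iii), $p\le f_{F'}$. Apply
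Lemma~\ref{lem:exist} to $F'$ and the laminar family $\{I_1,I_2,I\}$. Cut
the paths of the resulting multiflow $H$ at every node outside $M$, and
keep the edges of $F'$ with no end in $M$ at full weight. This is a
shortcut of volume zero that carries $H$. Its function $f$ is at least
$d_H$, so it passes all the tests.
\end{proof}

\paragraph{Forming the children.}
By (iv), Lemma~\ref{lem:split} applies. From now on $F'$ denotes its
output, for a value of $\eta$ chosen below. Reverse a witness for (T1) in
$F'$. This orientation has net inflow zero at nonterminals and at least
$w(v)+2[v=q]$ at each $v\in V(J)$. Split each edge into two parallel
pieces, one for each direction, so that $F'$ becomes a directed graph. The
net inflow at $q$ equals its degree, so every arc at $q$ points into $q$.

Let $Z_i=X_i\cup(B\cap R_i)$. The graph $F_i$ has nodes
$Z_i\cup\{q,\bot\}$ and the following edges:
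\begin{itemize}
\item the edges of $F'$ inside $Z_i$;
\item each arc leaving $Z_i$, with its outer end moved to $q$;
\item each arc entering $Z_i$, with its outer end moved to $\bot$.
\end{itemize}
We then forget directions and merge parallel edges at ports.

\begin{lemma}[The children are instances]
\label{lem:children}
Each $(J_i,B_i,F_i)$ satisfies (P1) and (P2).
\end{lemma}

\begin{proof}
For $Y\subseteq Z_i$ we have $d_{F_i}(Y)=d_{F'}(Y)$. So $w$ is unchanged on
$R_i$, and Lemma~\ref{lem:middle}(iii) gives (P1) for subsets of $R_i$. A
cut for $S\cup\{q\}$, where $S\subseteq R_i$, has the form $Y\cup\{q\}$
with $Y\subseteq Z_i$. Its weight is at least its net inflow under the
orientation, which is at least $w(S)+d_{F_i}(q)$. This is (P1) for
$S\cup\{q\}$. Finally, the nodes of $F_i$ that are not ports form $X_i$, so
(P2) follows from Lemma~\ref{lem:middle}(i).
\end{proof}

For nonempty $S\subseteq V(J)$, let $S_i$ be its image under the map that
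fixes $R_i$ and sends all other nodes of $J$ to $q$.

\begin{lemma}[Joining solutions]
\label{lem:glue}
Solutions $H_1,H_2$ of the children give a solution $H_J$ of size
$|H_1|+|H_2|+O(|F|)$ and volume $\vol(H_1)+\vol(H_2)+\vol(F')$. For every
nonempty $S\subseteq V(J)$,
\begin{equation}
H_J[S]\le H_1[S_1]+H_2[S_2].
\label{eq:rec}
\end{equation}
\end{lemma}

\begin{proof}
Undo the merging of parallel edges, dividing walks into parallel pieces as
needed, and move the outer ends back. Edges at ports occur only at the ends
of walks, so we record them apart from the stored remainder.

Let $e$ be an edge of $F'$ with exactly one end in $Z_i$. By (O1), it is
fully used by walks of $H_i$ that end with $e$. The other end of each such
walk is in $Z_i$, by (O2) and because $F_i$ has no edge between $q$ and
$\bot$. If $e$ joins $Z_1$ to $Z_2$, pair its walks from $H_1$ and $H_2$
greedily by weight, and merge each pair along $e$. Keep all other walks,
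and keep the edges of $F'$ with no end in $Z_1\cup Z_2$. This defines
$H_J$. Pairing two lists creates at most as many pieces as their combined
length, which gives the size bound.

Nodes in $Z_i$ have their degree from $H_i$, and all other nodes have their
degree from $F'$. This gives (O1) and the volume. Suppose an edge of $H_J$
joins two ports of $F$. Any part of it coming from $H_i$ joins two ports of
$F_i$, and so is a single edge. Thus the whole is a single edge of $F'$.
Its walk in $F$ cannot cross $W$ twice, so it is a single edge of $F$. This
gives (O2).

For~\eqref{eq:rec}, consider an edge of $H_J$ with both ends in $S$. If
both lie in $R_i\cup\{q\}$, it comes from an edge of $H_i$ with the same
ends, because arcs at $q$ point into $q$. Otherwise it joins $R_1$ to
$R_2$, and it was merged along an arc that leaves $Z_i$ for one value of
$i$. Its part in that $H_i$ joins a node of $S\cap R_i$ to $q$, and
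$q\in S_i$. In both cases its weight is counted in $H_i[S_i]$, and no
weight is counted twice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:elim}]
\emph{Weight.} No instance has larger total weight than $F_0$, and there
are $O(n\log n)$ instances. Choose $\eta$ so that their volumes sum to at
most $\xi$. Delete from the final solution all edges with a nonterminal
end. By (O1), the remaining multiflow $H$ has the stated total weight.

\emph{Time.} By Lemma~\ref{lem:middle}(i) and induction, the edges inside
the set $W$ of any instance are edges of $F_0$. There are at most five
ports, and the sets $W$ on one level are disjoint. So the instances on one
level have total size $O(|F_0|)$. Lemmas~\ref{lem:split}
and~\ref{lem:glue} give the time bound.

\emph{Inequality~\eqref{eq:goal}.} Fix $S$, and let $\widehat S$ be the
smallest subtree of $T$ containing it. Apply~\eqref{eq:rec} recursively,
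and write $S_J$ for the set that reaches the instance $(J,B,F)$. Stop when
$S_J\subseteq B$. At that point, (O2) and (P1) applied to the cut $S_J$
give
\[
H_J[S_J]\le F[S_J]\le|S_J|-1 .
\]

By induction, $S\cap V(J)\subseteq S_J\subseteq S\cup B$. Also
$S_J\subseteq\widehat S$ wherever we do not stop. Indeed, when $q$ enters a
child's set, either it lies on a path between members of $S_J$, or the
child's set is $\{q\}$ and we stop there.

The quantity $|S_J|-1$ equals the sum of the same quantity over the two
children, with one exception. If $q\notin S_J$ and $S_J$ meets both $R_1$
and $R_2$, the sum is larger by one. Call such an instance \emph{costly}.
Then $H[S]$ is at most $|S|-1$ plus the number of costly instances.

The subtree of a costly instance contains a node of $S$, because we did not
stop. It also contains $q\in\widehat S\setminus S$. So it contains an edge
of $\widehat S$ with exactly one end in $S$. To count such edges, root
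$\widehat S$ in $S$. Exactly $\kappa(S)-1$ of them have their lower end in
$S$. Each of the others leads down, through nodes outside $S$, to a
different edge of the first kind. So there are at most $2(\kappa(S)-1)$ in
all. The subtrees on one level are edge-disjoint, which
proves~\eqref{eq:goal} with $K=2\ell$.
\end{proof}

\section{SplitColl's Algorithm}
\label{sec:alg}

Fix a target throughput $\lambda>0$, and let $z$ be the graph $G$ with
weights $C/\lambda$. Then $\lambda\le\OPT$ exactly when some random routed
tree has expected load at most $z$. SplitColl maintains one routed tree $T$
and moves its expected load toward $z$. An iteration chooses a degree for
each rank, eliminates the switches, and draws the next tree.

\subsection{Degree Targets}

\begin{lemma}[Choosing degrees]
\label{lem:degrees}
Given a spanning tree $T$ on $R$, in expected time $\Ot(m)$ one can either
report correctly that $\lambda>\OPT$, or find $\gamma:R\to[1,\infty)$ with
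$\gamma(R)=2(n-1)$ and
\begin{equation}
f_z(S)\ge\gamma(S)-2|S|+2[\kappa(S)=1]\qquad\text{for all nonempty }S\subseteq R.
\label{eq:gamma}
\end{equation}
\end{lemma}

\begin{proof}
Root $T$ at $r$. For each edge $b$ of $T$, let $X_b$ be the least cut for
the set of ranks below $b$. These cuts are nested or disjoint as their sets
of ranks are. So each node $v$ of $G$ has a position $\tau(v)\in R$ such
that a link $uv$ crosses $X_b$ exactly when $b$ lies on the $T$-path from
$\tau(u)$ to $\tau(v)$.

The positions are found by the usual contraction recursion. Refine the
laminar family of rank sets to a binary one, and compute the least cut for
a member that splits the terminals in ratio at most $2:1$. Recurse on the
two graphs obtained by contracting either side to a terminal. Edges between
terminals can be dropped. Each link then occurs in at most two subproblems
on each of $O(\log n)$ levels.

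Now build a flow network from two copies of $z$. In the first copy,
subdivide every link by a midpoint. Each edge $b$ of $T$ supplies two
units, which may enter at the midpoints of any links crossing $X_b$. Each
rank $v$ has an arc from the first copy to the second, with lower bound $1$
and no upper bound; call its flow $\gamma(v)$. In the second copy, every
rank other than $r$ demands two units. After compression of the tree paths,
this network has size $\Ot(m)$.

\emph{The network is feasible if $\lambda\le\OPT$.}
By averaging, it suffices to route the flow within the load of an arbitrary
routed tree $T^*$. Take the bijection $b\mapsto e_b$ from (F3). The route
of $e_b$ crosses $X_b$ on some link. Let the two units of $b$ enter there,
and send one along the route to each end. Then $\gamma(v)=d_{T^*}(v)\ge1$.
In the second copy, send one unit along every route of $T^*$, away from
$r$. This leaves two units at every rank other than $r$. Hence an
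infeasible network certifies $\lambda>\OPT$.

\emph{Any feasible flow gives~\eqref{eq:gamma}.}
The second copy shows that $\gamma(S)-2|S|\le f_z(S)$. Now let
$\kappa(S)=1$, and let $X$ be the least cut for $S$. If $b$ is not one of
the $|S|-1$ tree edges inside $S$, then one side of $X_b$ is a minimum cut
for a set of ranks disjoint from $S$. That side is disjoint from $X$, so no
link inside $X$ crosses $X_b$. In the first copy, consider $X$ together
with the midpoints of the links inside it. At most $2(|S|-1)$ units are
supplied to this set directly, and at most $d_z(X)$ units cross its
boundary. So $\gamma(S)\le2(|S|-1)+f_z(S)$.
\end{proof}

\subsection{The Mixing Step}

Once the switches are gone, we draw a tree by the method of Fleischmann,
Li, Saranurak, and Wang~\cite{flsw}; see also~\cite{fswz}. We include a
proof of the weighted undirected form that we need.

\begin{lemma}[Resampling without switches]
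\label{lem:resample}
Given a strong graph $x$ and a spanning tree $T$ on $R$, in expected time
$\Ot(|x|)$ one can compute $x'\le x$ of total weight $n-1$ and then sample
a spanning tree $T'$ with $\E[T']=(T+x')/2$.
\end{lemma}

\begin{proof}
Root $T$ at $r$. Build a network with a node of capacity $x_e$ for each
edge $e$ of $x$. Every rank $v\ne r$ supplies one unit and may send it to
any edge at $v$. An edge $e$ may send flow to any edge $b$ on the $T$-path
between its ends, and every $b\in T$ demands one unit. For a single
spanning tree in place of $x$, each rank can send its unit to its parent
edge, and the bijection in (F3) completes the flow. By (F3) and averaging,
the network is feasible.

Compute a feasible flow, let $x'_e$ be the flow through $e$, and round it
by (F4). We obtain paths $v\to e_v\to b_v$ for $v\ne r$, with distinct
$b_v$. Direct $e_v$ away from $v$, and direct $T$ toward $r$. A nonempty
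set $S$ avoiding $r$ is left by $\kappa(S)$ arcs of $T$. If $\kappa(S)=1$,
it is also left by some $e_v$. Otherwise the $|S|$ distinct edges $b_v$
with $v\in S$ would all lie in a subtree with $|S|-1$ edges. So by (F4) the
$2(n-1)$ arcs split into two arborescences. Return one of them uniformly at
random.
\end{proof}

\begin{theorem}[Mixing step on a switched network]
\label{thm:mix}
Let $\delta=1/(4(K+1))$ and $0<\xi<1/2$. Given a spanning tree $T$ on $R$,
in expected time $\Ot(m)\operatorname{polylog}(1/\xi)$ one can either
report correctly that $\lambda>\OPT$, or compute a routed logical graph $h$
and then sample a spanning tree $T'$ such that
\begin{equation}
\E[T']\le h+\bigl(1-\delta(1-\xi)\bigr)T .
\label{eq:mix}
\end{equation}
The graph $h$ has total weight at most $n$ and load at most $\delta z$. In
particular, the right side of~\eqref{eq:mix} is strong.
\end{theorem}

\begin{proof}
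Apply Lemma~\ref{lem:degrees}, and suppose it returns $\gamma$. Let
$G'=(z+T)/2$, where the edges of $T$ are added as new links, and let
$\gamma'(v)=(\gamma(v)+d_T(v))/2\ge1$. For nonempty $S\subseteq R$,
\[
d_T(S)=\sum_{v\in S}d_T(v)-2|S|+2\kappa(S).
\]
Average this with~\eqref{eq:gamma} and use $\kappa(S)+[\kappa(S)=1]\ge2$
to get
\begin{equation}
f_{G'}(S)\ge\gamma'(S)-2(|S|-1).
\label{eq:avg}
\end{equation}

Form $F_0$ by attaching to each rank $v$ a new leaf, through an edge of
weight $\gamma'(v)$. The leaves are the terminals of $F_0$, and we identify
them with $R$. To check~\eqref{eq:sparse}, take a cut for the leaves of
$S$. Let $X$ be its set of old nodes and $S'=X\cap R$. The cut has weight
\[
d_{G'}(X)+\gamma'(S\setminus S')+\gamma'(S'\setminus S).
\]
If $S'$ is empty, this is at least $\gamma'(S)$. Otherwise,
by~\eqref{eq:avg} and $\gamma'\ge1$, it is at least
\[
\gamma'(S)+2\gamma'(S'\setminus S)-2(|S'|-1)\ge\gamma'(S)-2(|S|-1).
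\]

Theorem~\ref{thm:elim} now gives $H$ of total weight at least $n-1-\xi/2$.
Since $T[S]=|S|-\kappa(S)$, inequality~\eqref{eq:goal} says that
$(H+KT)[S]\le(K+1)(|S|-1)$. Subtracting this from the total weight, over
the parts of a partition $\Pi$, gives
\begin{equation}
(H+KT)(\Pi)\ge(K+1)(|\Pi|-1)-\xi/2 .
\label{eq:almost}
\end{equation}

The walks of $H$ may use edges of $T$. Mark those edges and the leaf edges,
and break every walk into its maximal unmarked segments. Each segment is a
walk in $G$ between ranks. The segments with distinct ends form a routed
logical graph $h'$ of load at most $z/2$.

This can be done on the DAG. For each DAG node containing a marked edge,
store its unmarked prefix and suffix. Every walk of $H$ begins and ends
with a marked edge, so every segment arises by joining a suffix to a prefix
at one concatenation. Its weight is the weight pushed down to that
concatenation. The size of $h'$ is therefore linear in the size of the DAG.

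If a walk joins different parts of $\Pi$, then so does one of its segments
or one of its $T$-edges. Hence $H(\Pi)\le h'(\Pi)+T(\Pi)/2$. Also
$T(\Pi)\ge1$ when $|\Pi|\ge2$. With~\eqref{eq:almost}, this shows that
\[
x=\frac{h'+(K+\frac12+\frac\xi2)\,T}{K+1}
\]
is strong. Apply Lemma~\ref{lem:resample}, and let $h$ be half of the part
of $x'$ on the edges of $h'$. Its load is at most $z/(4(K+1))=\delta z$.
The weight of each edge of $T$ in $(T+x')/2$ is at most
\[
\frac12+\frac{K+\frac12+\frac\xi2}{2(K+1)}=1-\delta(1-\xi).
\qedhere
\]
\end{proof}

\subsection{Approximation and Time Complexity}

All arithmetic is exact. We take $\lambda$ and $\xi$ to be rationals of
$\Ot(1)$ bits, rounding $\epsilon$ down to a power of two if necessary.
Within one mixing step, denominators grow by a fixed constant in each of
$\Ot(1)$ successive splitting rounds. So all weights have a common
denominator of $\Ot(1)$ bits, and (F1) applies after scaling.

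Let $T_0$ be a star on $R$, routed along a spanning tree of $G$. Its load
on each link is at most $n$. Obtain $T_{t+1}$ from $T_t$ by
Theorem~\ref{thm:mix}, with old edges keeping their routes. Put
$\alpha=\delta(1-\xi)$. Whenever the step returns a tree,
\begin{equation}
\E[A_{T_{t+1}}\mid T_0,\dots,T_t]\le(1-\alpha)A_{T_t}+\alpha\,\frac{z}{1-\xi}.
\label{eq:drift}
\end{equation}
We also use $\OPT\le mU$, which holds because every routed tree uses a
link.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Run the chain for $t$ steps, and \emph{reject} $\lambda$ if any step reports
$\lambda>\OPT$. A target $\lambda\le\OPT$ is never rejected.

Suppose $\lambda\ge\OPT/(1-2\xi)$. The dual of~\eqref{eq:lp} gives prices
$\pi\ge0$ with $\pi\cdot C=\OPT$ and $\pi\cdot A_T\ge1$ for every routed
tree. Then
\[
\frac{\pi\cdot z}{1-\xi}\le\frac{1-2\xi}{1-\xi}\le1-\xi .
\]
Let $\Phi_t=\pi\cdot A_{T_t}-(1-\xi)$ if $T_t$ exists, and let $\Phi_t=0$
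after a rejection. By~\eqref{eq:drift},
$\E[\Phi_{t+1}]\le(1-\alpha)\E[\Phi_t]$. Moreover
$\Phi_0\le n\,\pi\cdot C\le nmU$, and $\Phi_t\ge\xi$ whenever $T_t$ exists.
By Markov's inequality, the chain survives $t$ steps with probability at
most $(1-\alpha)^tnmU/\xi$. So $t=O(\log n\log(mU/\xi))$ steps reject
$\lambda$ with high probability.

Take $\xi=1/(100n^2mU)$. Then every $\lambda\ge\OPT+1/(25n^2)$ is rejected
with high probability. Binary search over the multiples of $1/(25n^2)$
places $\OPT$ in an interval of length $2/(25n^2)$. Distinct fractions with
denominators at most $2n$ differ by at least $1/(4n^2)$. By (F5), $\OPT$ is
the only such fraction in the interval, and we find it by trying each
denominator. In total we use $\Ot(1)$ mixing steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $\lambda=\OPT$ and $\xi=\epsilon/2$, so that no step rejects. Return
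$T_t$ for $t=\lceil\alpha^{-1}\ln(nmU/\xi)\rceil$. Since $z_e\ge1/(mU)$,
iterating~\eqref{eq:drift} gives
\[
\E[A_{e,T_t}]\le\frac{z_e}{1-\xi}+n(1-\alpha)^t
\le\Bigl(\frac1{1-\xi}+\xi\Bigr)z_e\le\frac{C_e}{(1-\epsilon)\OPT}.
\]
This is the capacity constraint for the stated rates.
\end{proof}

For part (c) we need loads that obey the capacities surely, rather than in
expectation. We use three more results about graphs without switches.
\begin{enumerate}[label=(F\arabic*),start=6,leftmargin=*]
\item If the unit edges of a graph on $n\le m+1$ nodes are present
independently, and every cut has expected size at least a sufficiently
large constant times $\zeta^{-2}\log m$, then with high probability every
cut is within a factor $1\pm\zeta$ of its expectation~\cite{karger}.
\item If a unit-weight multigraph of size $\mu$ has $k$ edge-disjoint
spanning trees, they can be found with high probability in time
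$\mu^{1+o(1)}$~\cite[Theorem~1.2]{fswz}. The answer can be checked and the
algorithm repeated on failure.
\item An implicit $(1-\xi)$-optimal fractional spanning-tree packing of a
weighted graph of size $\mu$ can be computed in time
$\Ot(\mu/\xi^2)$~\cite{cq}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Compute $\lambda=\OPT$ by part (a). Put $\xi=\epsilon/4$,
$\zeta=\delta\xi/4$, and $\alpha'=\delta(1-2\xi)$. We maintain a strong
routed logical graph $x$, initially $T_0$.

In one round, take an integer $N=\Theta(\zeta^{-2}\log(mU/\epsilon))$.
Round each weight of $Nx$ up or down to an integer, independently and
without bias. Every nontrivial cut of $Nx$ has weight at least $N$. By (F6),
applied with $mU/\epsilon$ in place of $m$, the resulting multigraph has
all cuts within a factor $1\pm\zeta$ of those of $Nx$. By (F3) it contains
$k=\lfloor(1-\zeta)N\rfloor\ge(1-2\zeta)N$ edge-disjoint spanning trees
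$T^1,\dots,T^k$, which we find by (F7). For every partition $\Pi$,
\[
\frac1k\sum_jT^j(\Pi)\le\frac{1+\zeta}{1-2\zeta}\,x(\Pi)\le(1+\delta\xi)\,x(\Pi).
\]
Apply Theorem~\ref{thm:mix} to each $T^j$, obtaining $h^j$, and set
\[
x\ \leftarrow\ (1-\alpha')\,x+\frac1k\sum_jh^j .
\]
Each $h^j+(1-\alpha)T^j$ is strong, and
$(1-\alpha)(1+\delta\xi)\le1-\alpha'$. Hence the new $x$ is strong. The
trees $T^j$ serve only as guides and contribute no load.

If $x$ had load $L$, its new load is at most $(1-\alpha')L+\delta z$. After
$\lceil\ln(nmU/\xi)/\alpha'\rceil=\Ot(1)$ rounds, the load is at most
\[
\Bigl(\frac1{1-2\xi}+\xi\Bigr)z\le\frac z{1-3\xi}.
\]
So the routes of $(1-3\xi)\lambda x$ obey the capacities $C$. Merge its
parallel logical edges and apply (F8). Divide the traffic of each logical
edge among its parallel routes in proportion to their weights. The result
is a feasible packing of routed trees with throughput at least
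$(1-\xi)(1-3\xi)\lambda\ge(1-\epsilon)\OPT$.

Each round adds at most $n$ to the total weight of $x$. So the multigraphs
passed to (F7) have size $\Ot(n/\epsilon^2)$. There are $\Ot(1/\epsilon^2)$
mixing steps in all, and the graph passed to (F8) has
$\Ot(\min\{m/\epsilon^2,n^2\})$ edges. These give the stated time.
\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{Collective schedules from tree packings.}
ForestColl~\cite{forestcoll} builds optimal AllGather schedules by
splitting off switches and packing trees. DualColl~\cite{dualcoll} treats
AllReduce directly, using multiplicative weights with a minimum spanning
tree oracle. The closest result to ours is Yang's~\cite{yang}, whose
partition formula we use. Yang also obtains an almost-linear bound for the
optimal AllGather time, which is determined by single cuts rather than
partitions. His $m^{3+o(1)}$ AllReduce algorithm lists an exactly optimal
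schedule, which Theorem~\ref{thm:main} does not do.

\paragraph{Guide trees.}
The idea of mixing a random tree with a rounded flow, so that its expected
load converges geometrically, is due to Fleischmann, Li, Saranurak, and
Wang~\cite{flsw}. It was extended to exact arborescence and spanning-tree
packing in~\cite{fswz}. Chandrasekaran and Sagar~\cite{cs} reduce graph
strength to maximum flow, which settles Theorem~\ref{thm:main}(a) for
$R=V$. The case $n=2$ is undirected maximum flow. Our contribution is the
mixing step for an arbitrary set of ranks, through Lemma~\ref{lem:split},
Theorem~\ref{thm:elim}, and Lemma~\ref{lem:degrees}.

\paragraph{Splitting off and multiflows.}
Routed trees correspond to the connectors of West and Wu~\cite{ww}.
Combining two flows through their sum and difference goes back to
Hu~\cite{hu}, and the types in Lemma~\ref{lem:split} extend that device.
Lemma~\ref{lem:exist} is a standard uncrossing applied to the locking
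theorem~\cite{kl,fks}. Recursing on minimum cuts and joining paths across
them is the method of Ibaraki, Karzanov, and Nagamochi~\cite{ikn}, and one
laminar family can be locked with polylogarithmically many maximum
flows~\cite[Lemma~A.2]{gh}. Cen, He, Li, and Panigrahi~\cite{chlp} split
off a single vertex within the same bound. Our division of the guide tree
into pieces with few boundary nodes follows top trees~\cite{top}, and the
way each crossing route is charged to one side is modeled on multiple basis
exchange~\cite{greene}.

\section{Conclusion}
\label{sec:conclusion}

With symmetric integer capacities, forwarding-only switches, and
scheduler-chosen routes, the optimal AllReduce throughput can be computed
exactly in randomized near-linear time. Trees can be sampled from a
near-optimal packing equally fast, with polylogarithmic dependence on the
accuracy.

Our bound for constructing a whole packing is polynomial in $1/\epsilon$,
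and we do not know whether an exactly optimal packing has an implicit form
computable in near-linear time. Our proofs do not cover packet spraying or
several concurrent groups. The hidden constants and logarithmic factors are
large, and we make no claim about practical running times.

\begin{thebibliography}{99}
\small
\bibitem{top} S.~Alstrup, J.~Holm, K.~de Lichtenberg, and M.~Thorup.
Maintaining information in fully dynamic trees with top trees.
\emph{ACM Trans. Algorithms} 1, 2005.
\bibitem{dualcoll} N.~Ballan and R.~Cohen. DualColl: Throughput-optimal
bandwidth-bound collective communications via fractional tree packing.
arXiv:2610.15704.
\bibitem{brand} J.~van den Brand et al. A deterministic almost-linear time
algorithm for minimum-cost flow. \emph{FOCS}, 2023.
\bibitem{brualdi} R.~A. Brualdi. Comments on bases in dependence
structures. \emph{Bull. Austral. Math. Soc.} 1, 1969.
\bibitem{chlp} R.~Cen, W.~He, J.~Li, and D.~Panigrahi. Steiner connectivity
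augmentation and splitting-off in poly-logarithmic maximum flows.
arXiv:2211.05769.
\bibitem{cs} K.~Chandrasekaran and H.~Sagar. Canonical cut hierarchy in
almost-linear time via reduction to max-flow. arXiv:2611.08466.
\bibitem{cq} C.~Chekuri and K.~Quanrud. Near-linear time approximation
schemes for some implicit fractional packing problems. \emph{SODA}, 2017.
\bibitem{gh} Deterministic Gomory--Hu trees in polylog maxflows.
arXiv:2612.34901.
\bibitem{flsw} H.~Fleischmann, J.~Li, T.~Saranurak, and B.~Wang. Directed
global minimum cut in almost-linear time. arXiv:2610.10898.
\bibitem{fswz} H.~Fleischmann, T.~Saranurak, B.~Wang, and Z.~Zhou. Exact
(min-cost) arborescence packing and tree packing in almost-linear time.
arXiv:2612.22926.
\bibitem{fks} A.~Frank, A.~V. Karzanov, and A.~Seb\H{o}. On integer
multiflow maximization. \emph{SIAM J. Discrete Math.} 10, 1997.
\bibitem{greene} C.~Greene. A multiple exchange property for bases.
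\emph{Proc. Amer. Math. Soc.} 39, 1973.
\bibitem{hu} T.~C. Hu. Multi-commodity network flows.
\emph{Operations Research} 11, 1963.
\bibitem{ikn} T.~Ibaraki, A.~V. Karzanov, and H.~Nagamochi. A fast
algorithm for finding a maximum free multiflow in an inner Eulerian network
and some generalizations. \emph{Combinatorica} 18, 1998.
\bibitem{kp} D.~Kang and J.~Payor. Flow rounding. arXiv:1507.08139.
\bibitem{karger} D.~R. Karger. Random sampling in cut, flow, and network
design problems. \emph{Math. Oper. Res.} 24, 1999.
\bibitem{kl} A.~V. Karzanov and M.~V. Lomonosov. Systems of flows in
undirected networks (in Russian). Institute for System Studies, Moscow,
1978.
\bibitem{schrijver} A.~Schrijver. \emph{Combinatorial Optimization:
Polyhedra and Efficiency}. Springer, 2003.
\bibitem{st} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic
trees. \emph{J. Comput. System Sci.} 26, 1983.
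\bibitem{tarjan} R.~E. Tarjan. Edge-disjoint spanning trees and depth-first
search. \emph{Acta Informatica} 6, 1976.
\bibitem{ww} D.~B. West and H.~Wu. Packing of Steiner trees and
$S$-connectors in graphs. \emph{J. Combin. Theory Ser. B} 102, 2012.
\bibitem{wice} A.~Wice. Maximum flow and minimum-cost flow in near-linear
time. arXiv:2612.21496.
\bibitem{yang} R.~Yang. A theory of collective communications.
arXiv:2612.45381.
\bibitem{forestcoll} L.~Zhao et al. ForestColl: Throughput-optimal
collective communications on heterogeneous network fabrics.
arXiv:2402.06787.
\end{thebibliography}

\end{document}
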